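# Condensation of Leaders under Mean-Field Safety Filters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mean-field safety filters modify a nominal velocity field as little as possible, and their guarantees presume that the filtered density stays smooth. We ask whether it does for the leader-follower filter of Tomaselli and di Bernardo, which measures the modification in the unweighted $\mathcal L^2$ norm on the two-dimensional torus. We first treat the leader constraint, for a smooth, positive, unsafe target and a danger profile with nondegenerate critical points. For initial densities bounded above and away from zero, the closed loop has a unique measure solution, whose lifespan we compute. A positive fraction of the leaders can collapse onto finitely many points. At equilibrium, this happens exactly below a critical safety threshold, which we characterize variationally. For sufficiently strict thresholds, every solution condenses in finite time. Under an additional condition of Fisher-KPP type, every solution condenses if and only if the threshold is below the critical one. Weighting the norm by the density keeps smooth data smooth over the same lifespan. For the follower constraint alone, under weak coupling and a nondegeneracy condition, we find thresholds that motionless leaders can meet forever but for which the filter has no global classical solution.

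## 1. Introduction

In leader-follower density control, the velocity field of one population is chosen so that a second, unactuated population approaches a desired distribution. The design of Maffettone et al. (2025) computes a suitable target density for the leaders and makes their error decay exponentially.

Safety can be added with control barrier functions (CBFs), which project the nominal input onto a set of safe inputs (Ames et al., 2017; Xiao and Belta, 2022). Mean-field versions were introduced by Fung and Nurbekyan (2025). They have since been extended to Banach-valued constraints (Gao et al., 2026), stochastic agents (Tomaselli et al., 2026) and higher relative degree (Nurbekyan and Fung, 2026). Tomaselli and di Bernardo (2026) treat indirect actuation, determine when their quadratic program is feasible, and bound the tracking error it causes.

The invariance and tracking results of Tomaselli and di Bernardo assume a sufficiently regular closed-loop solution. There is a reason to doubt that one exists. Their program minimizes the unweighted $\mathcal L^2$ norm of the correction, so the corrective velocity is proportional to the density and the corrective flux is quadratic in it. Crowded leaders are thus pushed faster than sparse ones. Nurbekyan and Fung (2026) use both weighted and unweighted norms numerically and note that the trajectories can differ. To our knowledge, the effect of the norm on the existence of solutions has not been studied.

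The closest earlier work concerns Bose-Einstein condensation. Carrillo et al. (2016) construct measure solutions of $\partial_t\rho=\partial_x(x\rho^{1+\gamma})$ in one dimension and show that they form a Dirac mass in finite time. We apply their change of variables along each gradient line of the danger profile. Ballew et al. (2016) study a related model on a half-line, and Carrillo et al. (2020) and Hopf (2021) study diffusive models with a critical mass. In these works the drift is prescribed. Here its strength is set by feedback, it has no spatial symmetry, and it competes with a tracking term. This competition produces a different threshold, related to the minimal speed of Fisher-KPP fronts (Hadeler and Rothe, 1975; Benguria and Depassier, 1996).

We make four contributions. First, for a danger profile with nondegenerate critical points, we prove that the leader filter is well posed through shocks and condensation. Second, we determine exactly when its equilibrium contains Dirac masses. Third, we show that every solution condenses under a sufficiently strict threshold, and that under a KPP condition the equilibrium threshold is sharp for this as well. Finally, we derive an obstruction that applies at any relative degree, and use it to prove breakdown of the follower filter under weak coupling.

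## 2. Mathematical preliminaries

Let $\Omega$ be a flat two-dimensional torus, with periodic convolution $*$. The letters $c$ and $C$ denote positive constants that may change from line to line.

*A scalar balance law.* Let $K>0$ and let $\mu\ge0$ be a continuous function of time. Consider
$$\partial_tq+\mu(t)\,\partial_z(q^2)=K(\bar q-q),\qquad q(0,\cdot)=q^0,\qquad z\in\mathbb R.\tag{1}$$
Here $q^0$ and $\bar q$ take values in $[0,Q]$ and vanish outside $[0,Z]$, and $\bar q$ is Lipschitz. Let $m,m^0,\bar m$ be the primitives of $q,q^0,\bar q$ that vanish at $-\infty$. We use the following standard facts (Kružkov, 1970; Lions, 1982; Bardi and Capuzzo-Dolcetta, 1997).

**(P1)** There is a unique entropy solution. It vanishes for $z<0$ and satisfies
$$0\le q\le e^{-Kt}\sup q^0+(1-e^{-Kt})\sup\bar q,\qquad m(t,\infty)=e^{-Kt}m^0(\infty)+(1-e^{-Kt})\bar m(\infty).$$

**(P2)** The map $(t,\mu)\mapsto q(t,\cdot)\in\mathcal L^1(\mathbb R)$ is uniformly continuous on bounded subsets of $[0,T]\times C([0,T];\mathbb R_{\ge0})$. It is Lipschitz there if $q^0$ has bounded variation, and the general case follows by $\mathcal L^1$ contraction.

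**(P3)** The primitive solves
$$\partial_tm+\mu(\partial_zm)^2=K(\bar m-m)\tag{2}$$
almost everywhere and in the viscosity sense. It is given by the Lax formula
$$e^{Kt}m(t,z)=\min\Big\{m^0(\gamma(0))+\int_0^te^{K\tau}\big[\mu p^2+K\bar m(\gamma)\big]\,d\tau\Big\},\tag{3}$$
where the minimum is over measurable $p(\cdot)\in[0,Q]$, with $\dot\gamma=2\mu p$ and $\gamma(t)=z$.

**(P4)** Let $\eta\ge0$. If a bounded, locally Lipschitz function $\tilde m$ satisfies $\partial_t\tilde m+\mu(\partial_z\tilde m)^2\le K(\bar m-\tilde m+\eta)$ almost everywhere for $t>t_0$, then
$$\tilde m-m\le\eta+e^{-K(t-t_0)}\sup_z(\tilde m-m)_+(t_0,z).$$

We also use the Hopf-Lax operator
$$\mathsf T_\theta m(z)=\min_{p\in\mathbb R}\{m(z-2\theta p)+\theta p^2\},\qquad\theta\ge0.$$
If $0\le m'\le Q$, the minimum is attained in $[0,Q]$ and $m-\theta Q^2\le\mathsf T_\theta m\le m$. Moreover, $0\le\partial_z\mathsf T_\theta m\le Q$ and $\partial_\theta\mathsf T_\theta m=-(\partial_z\mathsf T_\theta m)^2$ almost everywhere.

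## 3. Mathematical modeling and problem statement

We use the model of Tomaselli and di Bernardo (2026), with the leader density $\rho$ and the follower density $f$ normalized to unit mass:
$$\partial_t\rho+\nabla\cdot(\rho\mathbf u)=0,\qquad\partial_tf+M_L\nabla\cdot\big(f\,(\mathbf g*\rho)\big)=D\Delta f.\tag{4}$$
Here $M_L$ is the leader mass, $\mathbf g$ is a smooth interaction kernel, and $D>0$. As in Maffettone et al. (2025), the nominal field satisfies $\nabla\cdot(\rho\mathbf u)=-K(\bar\rho-\rho)$, where $\bar\rho$ is the leader target.

The *danger profile* $\phi$ is the convolution of the obstacle density with a periodized Gaussian. The overlap of the leaders with the dangerous regions is $R(\rho)=\int\phi\,d\rho$, and they are safe when $R\le\varepsilon$. We write $\bar R=R(\bar\rho)$.

Let $\alpha:\mathbb R\to\mathbb R$ be locally Lipschitz and strictly increasing, with $\alpha(0)=0$. The leader filter is
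$$\mathbf u^\star=\arg\min_{\mathbf u'}\|\mathbf u'-\mathbf u\|_2^2\quad\text{s.t.}\quad\int_\Omega\rho\,\nabla\phi\cdot\mathbf u'\,dx\le\alpha(\varepsilon-R).\tag{5}$$
Its solution is $\mathbf u^\star=\mathbf u-\mu\rho\nabla\phi$, where
$$\mu=\frac{a(R)}G,\qquad a(R)=\big[K(\bar R-R)-\alpha(\varepsilon-R)\big]_+,\qquad G=\int_\Omega\rho^2|\nabla\phi|^2dx.\tag{6}$$
The closed loop is therefore
$$\partial_t\rho=K(\bar\rho-\rho)+\mu\,\nabla\cdot(\rho^2\nabla\phi).\tag{7}$$

### 3.1 Problem statement

We ask whether (6)-(7) has a solution, and whether that solution remains a density. Sections 4 and 5 use the following hypothesis.

**Assumption 1.** The profile $\phi$ is smooth and its critical points are nondegenerate. The target $\bar\rho$ is smooth and positive, and $\varepsilon<\bar R$. The initial density $\rho^0$ is *admissible*, meaning bounded above and away from zero.

The inequality $\varepsilon<\bar R$ says that the target is unsafe, so the filter cannot switch off permanently.

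## 4. Well-posedness of the filtered dynamics

### 4.1 Reduction along gradient lines

Let $X_s$ be the flow of $-\nabla\phi$, and let $X_\infty(x)$ be the limit of the orbit of $x$. The orbits joining a local maximum to a local minimum, which we call *lines*, fill an open set $\Omega_0$ of full measure. Label each line by the point $\xi$ where it crosses a fixed small level curve around its maximum. Let $d\xi$ be $|\nabla\phi|$ times arc length on these curves. By Liouville's formula,
$$dx=J\,ds\,d\xi,\qquad J(\xi,s)=\exp\Big(-\int_0^s\Delta\phi(X_{s'}\xi)\,ds'\Big).$$

Since $J$ decays exponentially as $s\to\pm\infty$, the variable $z=\int_{-\infty}^s\sqrt J\,ds'$ ranges over a finite interval $(0,Z(\xi))$. Set $q=\sqrt J\rho$. Then $\rho\,dx=q\,dz\,d\xi$ and $\nabla\cdot(\rho^2\nabla\phi)=-J^{-1/2}\partial_z(q^2)$, so (7) becomes (1) on every line.

We extend $q^0=\sqrt J\rho^0$ and $\bar q=\sqrt J\bar\rho$ by zero. On $(0,Z)$,
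$$\partial_z\bar q=-\tfrac12\Theta,\qquad\Theta:=\bar\rho\,\Delta\phi+2\nabla\bar\rho\cdot\nabla\phi,\tag{8}$$
so $\bar q$ is Lipschitz.

Let $\omega=-\partial_z\phi>0$, so that $\int_0^Z\omega\,dz\le\max\phi-\min\phi$. Consider a measurable family $q(\xi,z)\ge0$ vanishing for $z<0$, with primitives $m$. Put $\varrho=q/\sqrt J$ on $\Omega_0$ and
$$E[m]=\iint m\,\omega\,dz\,d\xi=\int_\Omega(\phi-\phi\circ X_\infty)\varrho\,dx,\qquad G=\iint q^2\omega\,dz\,d\xi=\int_\Omega\varrho^2|\nabla\phi|^2dx.$$
Double integrals are always taken over $0<z<Z(\xi)$.

**Lemma 1 (Integral bounds).** *Let $N>0$ and $Q(\xi)=N\max_s\sqrt{J(\xi,s)}$. Then $\int Q^2d\xi<\infty$. If $0\le q\le Q$, then*
$$\int_\Omega\varrho^2|\nabla\phi|\,dx\le C,\qquad G\ge c_0E^4,\qquad\int_\Omega\varrho\,dx\le CE^{1/3},\tag{9}$$
*where $C,c_0>0$ depend only on $\phi$ and $N$.*

*Proof.* Since $|\partial_sJ|\le CJ$, we have $\max_sJ\le C\int J\,ds$. Hence $\int Q^2d\xi\le CN^2|\Omega|$.

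By nondegeneracy, $|\nabla\phi|^2$ is at least a constant times the distance from $\phi$ to the set of critical values. An arc of a line on which $\phi$ drops by $\delta$ therefore has length $\int d\phi/|\nabla\phi|\le C\sqrt\delta$. In particular, the lines have bounded length. As $\varrho^2|\nabla\phi|\,dx=q^2|\nabla\phi|\,ds\,d\xi$, the first bound follows.

In two dimensions $|\nabla\phi|^{-3/2}$ is integrable. Hölder's inequality gives
$$\int\varrho\le\Big(\int|\nabla\phi|^{-3/2}\Big)^{1/2}\Big(\int\varrho^2|\nabla\phi|\Big)^{1/4}G^{1/4}\le CG^{1/4}\le C.$$
Since $E\le C\int\varrho$, the second bound follows.

For $\delta$ below some $\delta_0>0$, the set $U_\delta=\{x\in\Omega_0:\phi-\phi\circ X_\infty<\delta\}$ lies within distance $C\sqrt\delta$ of the local minima. Both $\int_{U_\delta}|\nabla\phi|^{-1}$ and $\int_{U_\delta}\varrho^2|\nabla\phi|$ are then at most $C\sqrt\delta$. By Cauchy-Schwarz, $\int\varrho\le C\sqrt\delta+E/\delta$. Take $\delta=E^{2/3}$ if this is below $\delta_0$, and use $\int\varrho\le C$ otherwise. ∎

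From now on $N=\max\{\|\rho^0\|_\infty,\|\bar\rho\|_\infty\}$, unless stated otherwise.

**Definition 2 (Solution and condensate).** Given a continuous $\mu\ge0$, solve (1) on each line. Let $\rho_t$ be the probability measure with density $\varrho$ on $\Omega_0$ that places the mass in $z>Z(\xi)$ at the local minimum $X_\infty(\xi)$. Its *condensed fraction* is $n(t)=1-\int\varrho\,dx$. We call $\rho_t$ a *solution of the closed loop* if $G>0$ and $\mu G=a(R(\rho_t))$ at all times. It *condenses* if $n(t)>0$ at some finite time.

Multiplying (2) by $\partial_z\chi$ and integrating gives, for every $\chi\in C^1(\Omega)$,
$$\frac d{dt}\int\chi\,d\rho_t=K\int\chi\,d(\bar\rho-\rho_t)-\mu\int\varrho^2\nabla\phi\cdot\nabla\chi\,dx.\tag{10}$$
Thus (7) holds in distributions, with the quadratic flux carried by $\varrho$. The nominal law removes mass from the atoms at rate $K$, as it does elsewhere.

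A $C^1$ solution of (6)-(7) gives a Lipschitz solution of (1) on every line. It is therefore a solution in the sense of Definition 2, with $n\equiv0$.

### 4.2 Existence, uniqueness and lifespan

For any $\mu$, property (P1) gives
$$R(\rho_t)=\underline r(t)+E[m(t)],\qquad\underline r(t):=\int_\Omega(\phi\circ X_\infty)\big(\bar\rho+e^{-Kt}(\rho^0-\bar\rho)\big)dx.\tag{11}$$
The floor $\underline r(t)$ tends to $\underline R:=\int(\phi\circ X_\infty)\bar\rho\,dx$. If $\phi$ has a single local minimum, then $\underline r\equiv\min\phi$.

Let $r$ solve
$$\dot r=K(\bar R-r)-a(r)=\min\{K(\bar R-r),\ \alpha(\varepsilon-r)\},\qquad r(0)=R(\rho^0).$$
Then $r(t)\to\varepsilon$ monotonically. Set $T_*=\inf\{t\ge0:r(t)\le\underline r(t)\}\in(0,\infty]$.

**Theorem 3 (Well-posedness).** *Under Assumption 1, the closed loop has a unique maximal solution. It is defined exactly on $[0,T_*)$ and satisfies $R(\rho_t)=r(t)$, so it stays safe if it starts safe. If $T_*<\infty$, then $n(t)\to1$ as $t\to T_*$. If $\underline R<R(\rho^0)\le\varepsilon$, then $T_*=\infty$.*

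*Proof.* *Lifespan.* By (10) with $\chi=\phi$, every solution has $R=r$, and hence $E=r-\underline r$. Since $G>0$ implies $E>0$, no solution is defined at $T_*$. If $T_*<\infty$, the last bound in (9) gives $n\to1$. If $\underline R<r(0)\le\varepsilon$, then $r(t)\ge r(0)>\max\{\underline r(0),\underline R\}\ge\underline r(t)$ for all $t$.

*Existence.* Fix $T<T_*$, and let $E_0=\min_{[0,T]}(r-\underline r)>0$ and $G_0=c_0E_0^4$. The quantity $G$ is uniformly continuous in $(t,\mu)$ on bounded sets. Indeed, for two such pairs,
$$|G_1-G_2|\le\int2Q\int_0^Z|q_1-q_2|\,\omega\,dz\,d\xi.$$
The inner integral is at most $CQ$. It tends to zero with the distance between the pairs, by (P2) and the integrability of $\omega$. Dominated convergence applies because $\int Q^2d\xi<\infty$.

By the Arzelà-Ascoli and Schauder theorems, the map $\mu\mapsto a(r)/\max\{G,G_0\}$ has a fixed point among the continuous functions with $0\le\mu\le\max_{[0,T]}a(r)/G_0$. At this fixed point $\mu G\le a(r)$, so (10) gives $\frac d{dt}(R-r)\ge-K(R-r)$. Hence $R\ge r$, so $E\ge E_0$, and $G\ge G_0$ by (9). The truncation is therefore inactive, and $\mu G=a(r)$ and $R=r$.

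*Uniqueness.* We rewrite (3) in the clock $S(t)=\int_0^t\mu$. The paths in (3) are the functions $\Gamma\circ S$, where $\Gamma:[0,\infty)\to\mathbb R$ is Lipschitz with $0\le\Gamma'\le2Q$. Put $A_\Gamma(\sigma)=\frac14\int_0^\sigma(\Gamma')^2$. Integration by parts gives
$$m(t,z)=\min_{\Gamma(S(t))=z}\big\{A_\Gamma(S(t))+B_t(\Gamma,S)\big\},$$
where
$$B_t(\Gamma,S)=e^{-Kt}m^0(\Gamma(0))+\int_0^tKe^{-K(t-\tau)}(\bar m\circ\Gamma-A_\Gamma)(S(\tau))\,d\tau.$$
With $p=\Gamma'/2$, the function $\bar m\circ\Gamma-A_\Gamma$ has derivative $2p\,\bar q(\Gamma)-p^2\in[-Q^2,Q^2]$. Thus
$$|B_t(\Gamma,S_1)-B_t(\Gamma,S_2)|\le KQ^2\int_0^t|S_1-S_2|\,d\tau.$$

Take two solutions on $[0,T]$, fix $t$, and label them so that $\theta=S_1(t)-S_2(t)\ge0$. For $p\in[0,Q]$, take an optimal $\Gamma$ for $m_2(t,z-2\theta p)$ and continue it beyond $S_2(t)$ with slope $2p$. This is a competitor for $m_1(t,z)$. Minimizing over $p$ yields
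$$m_1(t)\le\mathsf T_\theta m_2(t)+KQ^2\int_0^t|S_1-S_2|\,d\tau.\tag{12}$$

By (9), the function $e(\sigma)=E[\mathsf T_\sigma m_2(t)]$ satisfies $e'\le-c_0e^4$. Since $e(0)\ge E_0$ and $\theta$ is bounded on $[0,T]$,
$$e(0)-e(\theta)\ge\min\{E_0/2,\ c_0(E_0/2)^4\theta\}\ge c\,\theta,$$
with $c$ independent of $t$. Now apply $E$ to (12). Both solutions have $E=r-\underline r$, so
$$c\,|S_1(t)-S_2(t)|\le C\int_0^t|S_1-S_2|\,d\tau.$$
Gronwall's lemma gives $S_1=S_2$. ∎

By uniqueness, no $C^1$ solution can persist up to a time at which $n(t)>0$.

## 5. The condensation threshold

### 5.1 Equilibria

An *equilibrium* consists of a constant multiplier $\mu=K\kappa$ and, on each line, a bounded stationary weak solution $q\ge0$ of (1) vanishing for $z<0$, such that $\mu G=a(R)$. Its measure is formed as in Definition 2.

Let $\mathcal W$ be the set of measurable $w:\Omega_0\to[0,1]$ that are nondecreasing and locally absolutely continuous along lines. Write $\dot w=\partial_sw$, and use the convention $0/0=0$. Define
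$$\kappa_c=\frac14\inf_{w\in\mathcal W,\ \int w>0}\frac{\int_\Omega w^2/\dot w\,dx}{\int_\Omega\bar\rho\,w\,dx}.\tag{13}$$
Let $\Theta^*=\max_\Omega\Theta$, and let $\Theta_*>0$ be the largest value of $\Theta$ at a local minimum of $\phi$.

**Theorem 4 (Equilibrium threshold).** *Under Assumption 1, the following hold.*

*(i) Each $\kappa\ge0$ determines a unique stationary state. Its overlap $R_\kappa$ decreases strictly and continuously from $\bar R$ to the limit $\underline R$. The closed loop has an equilibrium if and only if $\varepsilon>\underline R$, and this equilibrium is the state with $R_\kappa=\varepsilon$.*

*(ii) For $\kappa>0$, the condensed fraction is*
$$n_\kappa=\max_{w\in\mathcal W}\int_\Omega\Big(\bar\rho\,w-\frac{w^2}{4\kappa\dot w}\Big)dx.\tag{14}$$
*The equilibrium has atoms if and only if $\varepsilon<\varepsilon_c:=R_{\kappa_c}$.*

*(iii) We have $1/(4\Theta^*)\le\kappa_c\le1/(4\Theta_*)$. In particular, $\underline R<\varepsilon_c<\bar R$.*

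*Proof.* (i) For $\kappa=0$ the state is $\bar q$. For $\kappa>0$, the function $F=\kappa q^2$ solves
$$F'=\bar q-\sqrt{F/\kappa},\qquad F(0)=0,\tag{15}$$
and hence $F=\bar m-m$. The right-hand side of (15) is nonincreasing in $F$, so forward uniqueness and comparison hold. Comparison gives $q\le\sup\bar q$. Also $F>0$ on $(0,Z)$, since $F'=\bar q>0$ at an interior zero.

By comparison and uniqueness, $F$ is nondecreasing and continuous in $\kappa$. Different values of $\kappa$ give different solutions on $(0,Z)$. As $\kappa\to0$, we have $F\le\kappa Q^2\to0$. As $\kappa\to\infty$, we have $q\le\sqrt{\bar m/\kappa}\to0$. The claims on $R_\kappa=\underline R+E[m]$ follow by dominated convergence. Finally, (10) gives
$$\kappa G=\bar R-R_\kappa,\tag{16}$$
so $\mu G=a(R_\kappa)$ holds exactly when $R_\kappa=\varepsilon$.

(ii) The mass of a line beyond $Z$ is $F(Z)$, so $n_\kappa=\int F(Z)\,d\xi$. For $w\in\mathcal W$, with primes denoting $z$-derivatives,
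$$(Fw)'=\bar qw-qw+\kappa q^2w'\ge\bar qw-\frac{w^2}{4\kappa w'}.$$
Integrate in $z$ and $\xi$, using $w\le1$ and $(w^2/w')\,dz\,d\xi=(w^2/\dot w)\,dx$. This shows that $n_\kappa$ is at least the integral in (14). Equality holds if $w=\exp\big(-\int_z^Z(2\kappa q)^{-1}\big)$ on lines with $F(Z)>0$ and $w=0$ on the others. By (14), $n_\kappa>0$ if and only if $\kappa>\kappa_c$.

(iii) Inserting $\kappa\lambda^2\bar q^2$ in (15) and using (8), comparison gives, for $\lambda>0$,
$$\kappa\lambda^2\Theta^*\le\lambda-1\ \Rightarrow\ q\le\lambda\bar q,\qquad\kappa\lambda^2\min\Theta\ge\lambda-1\ \Rightarrow\ q\ge\lambda\bar q.\tag{17}$$
If $4\kappa\Theta^*\le1$, the choice $\lambda=2$ gives $F(Z)=0$ on every line.

Conversely, suppose that $F(Z)=0$ on a line ending at the local minimum $x_*$. Then $\kappa q^2=\int_z^Z(q-\bar q)$. Since $2\kappa q'\ge-1$, the number $b=\limsup_{z\uparrow Z}q/(Z-z)$ is finite. Dividing by $(Z-z)^2$ and using (8) gives $\kappa b^2\le b/2-\Theta(x_*)/4$. This forces $4\kappa\Theta(x_*)\le1$. The lines ending at $x_*$ have positive measure, so $n_\kappa>0$ whenever $4\kappa\Theta_*>1$. ∎

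**Remark 5 (Relation to traveling fronts).** After rescaling time, the characteristics of the stationary equation solve $U''+(2\kappa)^{-1/2}U'+\bar q(Z-U)=0$, where $U=Z-z$. A line carries no condensate exactly when this equation has a monotone front. Formula (13) adapts the variational principle of Benguria and Depassier (1996) for the minimal front speed. Part (iii) parallels the classical bounds on that speed (Hadeler and Rothe, 1975).

The two bounds in (iii) coincide under the *KPP condition*
$$\Theta\text{ attains its maximum over }\Omega\text{ at a local minimum }x_*\text{ of }\phi.\tag{18}$$
In this case the condensate appears very gradually.

**Proposition 6 (Onset of condensation).** *Under Assumption 1 and (18), let $\kappa=(1+\nu)\kappa_c$. Then $\log n_\kappa\sim-2\pi/\sqrt\nu$ as $\nu\downarrow0$.*

*Proof.* Put $v=\bar q/q$ and $d\sigma=dz/(2\kappa q)$. On $(0,Z)$,
$$\frac{d\log q}{d\sigma}=v-1,\qquad-\frac{dv}{d\sigma}=\big(v-\tfrac12\big)^2+\kappa\Theta-\tfrac14.$$
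Define
$$I(\nu)=\int_0^1\frac{(1-v)\,dv}{(v-\frac12)^2+\nu/4}=\frac2{\sqrt\nu}\arctan\frac1{\sqrt\nu}\sim\frac\pi{\sqrt\nu}.$$
On a line with $q(Z)>0$ we have $v(Z)=0$, while $v>1$ somewhere because $q(0)=0$. Integrate from the last point where $v=1$, using $\kappa\Theta-\frac14\le\nu/4$. This gives $q(Z)\le Qe^{-I(\nu)}$.

For the lower bound, fix a compact arc of labels whose lines end at $x_*$. These lines converge to $x_*$ exponentially in $s$, uniformly on the arc. For small $\nu$, we therefore have $\kappa\Theta-\frac14\ge(\nu-\nu^2)/4$ when $s\ge s_1:=C\log(1/\nu)$. At $s_1$, (17) gives $q\ge c\bar q\ge\nu^{C'}$. From there $v$ decreases and stays positive, so $q(Z)\ge\nu^{C'}e^{-I(\nu-\nu^2)}$. Insert both bounds in $n_\kappa=\kappa\int q(Z)^2d\xi$. ∎

### 5.2 Condensation in finite time

Theorem 4 leaves open whether a trajectory could avoid condensation through an oscillating multiplier. Under (18), the next lemma excludes this for every multiplier, whether or not it comes from the feedback law.

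**Lemma 7 (Least overlap without condensation).** *Under Assumption 1 and (18), let $\mu\ge0$ be any continuous function on $[0,\infty)$. If $\rho_t(\{x_*\})=0$ for all $t$, then $\limsup_{t\to\infty}R(\rho_t)\ge\varepsilon_c$.*

*Proof.* Put $\ell=\Theta^*/2$ and $h(y)=(y-\ell y^2)/2$. On every line $\bar q'\ge-\ell$ almost everywhere in $\mathbb R$, and $\max h=h(1/(2\ell))=\kappa_c$.

*Step 1: a restriction on the multiplier.* Let $\ell_0=\frac12\Delta\phi(x_*)\inf\rho^0>0$. On each line ending at $x_*$, as $\delta\downarrow0$,
$$\int_{Z-\delta}^Zq^0\ge\tfrac12\ell_0\delta^2+o(\delta^2),\qquad\int_{Z-\delta}^Z\bar q=\tfrac12\ell\delta^2+o(\delta^2).$$
Solve the linear system
$$\dot\zeta=-2\mu p,\qquad\dot p=K(\ell\zeta-p),\qquad\zeta(0)=1,\quad p(0)=\ell_0/2.$$
Suppose that $\zeta$ has a first zero $T$. Then $p>0$ on $[0,T]$, and integrating the derivative of $e^{Kt}p\zeta$ gives
$$\int_0^Te^{K\tau}(K\ell\zeta^2-2\mu p^2)\,d\tau=-\ell_0/2.$$
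For small $\delta$, the path $\gamma=Z-\delta\zeta$ with control $\delta p$ is a competitor in (3). Together with (P1), it gives
$$e^{KT}\big(m(T,\infty)-m(T,Z)\big)\ge\tfrac12\delta^2(\ell_0-\ell_0/2)+o(\delta^2)>0.$$
Every line ending at $x_*$ would then contribute to an atom there, contrary to the hypothesis.

Hence $\zeta$ and $p$ stay positive. Their ratio $y=\zeta/p$ solves
$$\dot y=2\big(Kh(y)-\mu\big).$$
Since $\mu\ge0$, we have $y^*:=\limsup_{t\to\infty}y\in[0,1/\ell]$.

*Step 2: a moving subsolution.* Let $Y=\max\{y^*,1/(2\ell)\}$ and $\kappa=h(Y)\in[0,\kappa_c]$. Denote the corresponding stationary state by $q_\kappa$ and its primitive by $m_\kappa$. The first implication in (17), with $\lambda=1/(\ell Y)$, gives $\bar q\ge\ell Yq_\kappa$ on every line.

Fix $\delta\in(0,1)$ and set $\theta(t)=\delta+(y^*-y(t))/2$. Then $\theta>0$ from some time $t_0$ on, and $\dot\theta=\mu-Kh(y)$. Since $h$ increases up to $1/(2\ell)$,
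$$h(y)\le h(y^*-2\theta)+C\delta\le h(Y-2\theta)+C\delta\qquad(t\ge t_0),\tag{19}$$
where $C$ depends only on $\ell$.

On any line, define $\tilde m(t)=\mathsf T_{\theta(t)}m_\kappa$. Let $(t,z)$ be a point of differentiability, let $p$ now denote a minimizer in the Hopf-Lax formula, and put $z_0=z-2\theta p$. Then
$$p=q_\kappa(z_0),\qquad\partial_z\tilde m=p,\qquad\partial_t\tilde m=-\dot\theta p^2.$$
Using $\bar m-m_\kappa=\kappa q_\kappa^2$, $\bar q'\ge-\ell$ and $\bar q(z_0)\ge\ell Yp$, we find
$$\begin{aligned}\bar m(z)-\tilde m(t,z)&=(\kappa-\theta)p^2+\int_{z_0}^{z_0+2\theta p}\bar q\\&\ge(\kappa-\theta+2\ell Y\theta-2\ell\theta^2)\,p^2=h(Y-2\theta)\,p^2.\end{aligned}$$
With (19), this gives
$$\partial_t\tilde m+\mu(\partial_z\tilde m)^2=Kh(y)p^2\le K(\bar m-\tilde m+C\delta Q^2).$$

*Step 3: comparison.* By (P4) and the bounds $m_\kappa-\theta Q^2\le\tilde m\le\bar m(\infty)$,
$$m(t)\ge m_\kappa-(\theta(t)+C\delta)Q^2-e^{-K(t-t_0)}\bar m(\infty).$$
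Apply $E$ along a sequence of times tending to infinity on which $y\to y^*$, so that $\theta\to\delta$. By (11), $\limsup R(\rho_t)\ge R_\kappa-C\delta$. Since $R_\kappa\ge\varepsilon_c$ and $\delta$ is arbitrary, the claim follows. ∎

**Theorem 8 (Finite-time condensation).** *Under Assumption 1, the following hold for every $K$ and $\alpha$.*

*(i) There is a constant $C$, depending only on $\phi$ and $\bar\rho$, such that every solution condenses if $\varepsilon<\underline R+C^{-3}$. Whenever $T_*=\infty$, we have $\varepsilon\ge\underline R$ and*
$$\liminf_{t\to\infty}n(t)\ge1-C(\varepsilon-\underline R)^{1/3}.$$

*(ii) Assume (18). If $\varepsilon<\varepsilon_c$, the solution from every admissible initial density condenses. If $\varepsilon\ge\varepsilon_c$, there is a safe admissible initial density whose solution never exceeds $2\bar\rho$.*

*Proof.* If $T_*<\infty$, the solution condenses by Theorem 3. So let $T_*=\infty$, in which case $R(\rho_t)\to\varepsilon$.

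(i) By (11), $E\to\varepsilon-\underline R$. By (P1), for large $t$ Lemma 1 applies with $N=2\|\bar\rho\|_\infty$. The last bound in (9) gives the claims.

(ii) If $\varepsilon<\varepsilon_c$, Lemma 7 shows that $\rho_t$ has an atom at $x_*$ at some time. If $\varepsilon\ge\varepsilon_c$, the equilibrium has $4\kappa\Theta^*\le1$. By (17), its density lies between $\lambda\bar\rho$, for some $\lambda>0$, and $2\bar\rho$. On each line it is continuous and $C^1$ away from the two endpoints, hence an entropy solution. It is therefore a constant solution with admissible initial density. ∎

**Remark 9 (Both constraints).** The full program of Tomaselli and di Bernardo (2026) also imposes
$$\ddot{\mathcal H}_F+(\gamma_0+\gamma_1)\dot{\mathcal H}_F+\gamma_0\gamma_1\mathcal H_F\ge0,\qquad\mathcal H_F=\varepsilon_F-R(f),$$
when the gains are linear. Along the solution of Theorem 3, both derivatives are bounded on $[0,T]$ for $T<T_*$, by (9) and (10). If $\mathcal H_F>0$ on $[0,T]$ and $\gamma_0,\gamma_1$ are large enough, this constraint is slack. The same trajectory, including any condensate, then solves the two-constraint problem on $[0,T]$.

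**Remark 10 (Tracking error).** The tracking bound in that work requires $\nabla\cdot(\rho(\mathbf u^\star-\mathbf u))$ to be asymptotically bounded in $\mathcal L^2$. At equilibrium this quantity equals $K(\bar\rho-\rho)$, which has atoms when $\varepsilon<\varepsilon_c$.

### 5.3 The density-weighted filter

Condensation before $T_*$ is caused by the choice of norm, as the next result shows.

**Proposition 11 (Weighted norm).** *Under Assumption 1, let $\rho^0$ be smooth, and replace the cost in (5) by $\int\rho|\mathbf u'-\mathbf u|^2dx$. The closed loop then has a unique classical solution on $[0,T_*)$. It is smooth in $x$ and has the same overlap $r(t)$.*

*Proof.* Now $\mathbf u^\star=\mathbf u-\mu\nabla\phi$, with $\mu=a(R)/\int\rho|\nabla\phi|^2$, so again $R=r$. For a given $S(t)=\int_0^t\mu$, the density equation is linear. In terms of push-forwards,
$$\rho_t=e^{-Kt}(X_{S(t)})_\#\rho^0+\int_0^tKe^{-K(t-\tau)}(X_{S(t)-S(\tau)})_\#\bar\rho\,d\tau.$$
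Thus $\dot S=a(r)/\int\rho_t|\nabla\phi|^2$ is a functional differential equation with a locally Lipschitz right-hand side. Its unique solution continues, and $\rho_t$ is smooth, as long as $S$ is finite. If $S(t)\to\infty$ at a finite time $T$, dominated convergence gives $r(T)=\underline r(T)$. Hence $T\ge T_*$. ∎

## 6. Constraints of higher relative degree

For a constrained population at graph distance $d$ from the leaders, the control coefficient has the form $\rho\nabla\Phi_t$. Here $\Phi_t$ is the first variation, with respect to $\rho$, of the $d$-th time derivative of the safety functional (Tomaselli and di Bernardo, 2026). With this single constraint, the unweighted filter gives
$$\partial_t\rho+\mu\,\nabla\cdot(\rho^2\nabla\Phi_t)=K(\bar\rho-\rho),\qquad\mu\ge0.\tag{20}$$
The gradient lines now move, so the reduction of Section 4 is unavailable. In this section $\bar\rho$ is smooth and positive, and a *classical solution* has a positive $C^1$ leader density and a continuous multiplier.

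**Proposition 12 (Density floor).** *Let $\rho$ be a classical solution of (20) on $[t_0,\infty)$, with $t\mapsto\Phi_t$ continuous in $C^2(\Omega)$. Suppose there are a closed region $\mathcal B$ with smooth boundary and constants $a_\pm>0$ such that, for all $t\ge t_0$:*

- *$\nabla\Phi_t$ points strictly into $\mathcal B$ on $\partial\mathcal B$;*
- *$\Delta\Phi_t\le-a_-$ on $\mathcal B$, and $\Delta\Phi_t\le a_+$ on $\Omega$.*

*Then, whatever the multiplier,*
$$\liminf_{t\to\infty}\min_\Omega\rho\ge\frac{a_-}{a_-+a_+}\min_\Omega\bar\rho.$$

*Proof.* Along the characteristics $\dot x=2\mu\rho\nabla\Phi_t$, the function $y=1/\rho$ solves
$$\dot y=\mu\Delta\Phi_t+K(y-\bar\rho y^2).$$
Let $y_1$ correspond to an arbitrary characteristic, and $y_2$ to one that starts in $\mathcal B$ and hence stays there. With $\lambda=a_+/a_-$ and $v=y_1+\lambda y_2$, the terms of $\dot v$ containing $\mu$ have a nonpositive sum. By Cauchy-Schwarz,
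$$\dot v\le K\Big(v-\frac{\min\bar\rho}{1+\lambda}\,v^2\Big).$$
Thus $\limsup v\le(1+\lambda)/\min\bar\rho$, uniformly over the first characteristic. The characteristics cover $\Omega$ at each time. ∎

A global classical solution therefore cannot empty any region of leaders. This limits how well the filter can protect the followers.

Assume that $\mathbf g=-\nabla W$ with $W$ smooth and even, as holds for the repulsive kernel of Tomaselli and di Bernardo (2026). Let $\beta=M_L/D$, and let $\langle\phi\rangle$ be the mean of $\phi$. The *follower filter* is the unweighted filter for the single constraint $\dot\psi_1+\alpha_1(\psi_1)\ge0$. Here $\psi_1=\dot{\mathcal H}_F+\alpha_0(\mathcal H_F)$, and $\alpha_0,\alpha_1$ are $C^1$, strictly increasing and zero at zero. By scalar comparison, classical solutions keep $\mathcal H_F\ge0$ if $\mathcal H_F$ and $\psi_1$ are initially nonnegative.

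**Theorem 13 (Breakdown of the follower filter).** *Let $\phi$ be smooth, and suppose that $\Phi^\circ=-W*\Delta\phi$ has a nondegenerate local maximum. There are $\beta_0>0$ and $0<c_1<c_2$, depending only on $W,\phi,\bar\rho$, such that the following hold whenever*
$$0<\beta<\beta_0,\qquad\langle\phi\rangle-c_2\beta\le\varepsilon_F\le\langle\phi\rangle-c_1\beta.$$

*(i) System (4) has a smooth positive stationary state with $\mathbf u=0$ and $\mathcal H_F>0$.*

*(ii) For all $K,\alpha_0,\alpha_1$, the follower filter has no global classical solution from any smooth positive initial state with $\mathcal H_F\ge0$ and $\psi_1\ge0$. This includes the state in (i).*

*Proof.* Let $f_0=1/|\Omega|$ and $V=W*\rho$. Then $\partial_tf=D\Delta f+D\beta\nabla\cdot(f\nabla V)$, and $\nabla V$ is bounded independently of $\rho$. Testing with $f-f_0$ gives
$$\frac1D\frac d{dt}\|f-f_0\|_2^2\le-\|\nabla f\|_2^2+C\beta^2\big(1+\|f-f_0\|_2^2\big).$$
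For small $\beta$, Poincaré's inequality shows that every global solution has $\|f-f_0\|_2\le C\beta$ at large times.

Let $\chi$ solve $-\Delta\chi=\phi-\langle\phi\rangle$, and put $P=f_0\,W*(\phi-\langle\phi\rangle)$. Testing with $\chi$ gives, at large times,
$$\frac1D\frac d{dt}\int\chi f=\langle\phi\rangle-R(f)-\beta\int P\rho+O(\beta^2),\tag{21}$$
uniformly in $\rho$. The function $P$ has mean zero, and it is not constant because $\Delta P=-f_0\Phi^\circ$. Thus $P^*:=\max P>0$.

Up to a positive factor, which we absorb in $\mu$, the potential in (20) is
$$\Phi_t(x')=|\Omega|\int_\Omega f(t,x)\,\nabla\phi(x)\cdot\nabla W(x-x')\,dx.$$
Hence $\|\Phi_t-\Phi^\circ\|_{C^2}\le C\beta$ at large times. Let $\mathcal B$ be a small superlevel component of $\Phi^\circ$ around its nondegenerate maximum. Proposition 12 then applies with $a_\pm$ independent of small $\beta$. So there is $b\in(0,1)$, depending only on $W,\phi,\bar\rho$, such that any global classical solution eventually has $\rho\ge bf_0$.

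Set $c_1=(1-3b/4)P^*$ and $c_2=(1-b/2)P^*$.

(i) Choose a smooth positive $\rho$ with $\int P\rho\ge(1-b/4)P^*$, and take $f\propto e^{-\beta V}$. This pair is stationary for $\mathbf u=0$. By (21), $R(f)<\langle\phi\rangle-c_2\beta\le\varepsilon_F$ for small $\beta$.

(ii) Along a global classical solution, eventually $\int P\rho=\int P(\rho-bf_0)\le(1-b)P^*$. Averaging (21) in time gives
$$\limsup_{t\to\infty}R(f)\ge\langle\phi\rangle-(1-b)P^*\beta-C\beta^2>\varepsilon_F$$
for small $\beta$. This contradicts $\mathcal H_F\ge0$. ∎

## 7. An explicit example

Take $\Omega=[-\pi,\pi]^2$, a uniform leader target, and an obstacle density proportional to $2-\cos x_1-\cos x_2$. For any width of the Gaussian,
$$\phi=\bar R-b(\cos x_1+\cos x_2)$$
with some $b>0$. The origin is the only local minimum, so $\underline R=\bar R-2b$. The function $\Theta=b\bar\rho(\cos x_1+\cos x_2)$ is largest at the origin. Thus (18) holds and $\kappa_c=1/(8b\bar\rho)$. Condition (18) persists under small smooth even perturbations of $\phi$ and $\bar\rho$.

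At $\kappa_c$ we have $\varrho\le2\bar\rho$, so (16) gives
$$\bar R-\varepsilon_c\le4\kappa_c\bar\rho^2\int_\Omega|\nabla\phi|^2dx=\frac b2=\frac14(\bar R-\underline R).$$
Suppose that the filter is asked to remove more than a quarter of the removable overlap $\bar R-\underline R$. From every smooth, positive, safe initial density, the solution then exists and stays safe for all time, but it forms a Dirac mass at the origin in finite time. The weighted filter produces the same overlap with a density that is smooth for all time.

## 8. Conclusion

A mean-field safety filter can be feasible and safe at every instant while driving a positive fraction of the leaders onto a point. For the unweighted leader filter under Assumption 1, we proved well-posedness through this collapse and located its threshold at equilibrium. The threshold depends on neither the tracking gain nor the barrier gain. Under the KPP condition it is also the threshold below which every trajectory condenses. Weighting the cost by the density removes the collapse throughout the lifespan of the filter.

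These results concern the continuum model and make no claim about particle implementations. We have not proved convergence to the equilibrium, or sharpness of $\varepsilon_c$ for trajectories without (18). For the follower filter, it remains to identify the singularity in Theorem 13 and to decide whether the weighted norm avoids it.
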